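# Bounding the Cost of Discounting Using the Slowest Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that solves the discounted Bellman equations need not maximize the average reward. Kakade bounded its loss using the second eigenvalue of the optimal Markov chain and the condition number of the eigenvectors. We show that such a policy always earns at least a fraction $\gamma^{20K}$ of the optimal average reward, where $K$ is the sum of the $m$ largest relaxation times of the optimal chain and $m$ is only the logarithm of Kakade's constant, measured in units of the optimal average reward. The result extends, through singular values, to chains that are periodic or not diagonalizable. We also prove a matching lower bound. For any number of states, any discount factor, any bound on the condition number and any bounds of at least 5 on the individual relaxation times, this determines the worst loss up to an absolute constant. When only the eigenvalues are known, we give a product bound which is attained for every nonnegative spectrum. Both guarantees carry over to the local maxima found by discounted policy gradients.

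## 1 Introduction

Average reward problems are commonly solved by choosing a discount factor $\gamma<1$ and solving the discounted problem instead. How much reward does this substitution lose, and which features of the optimal Markov chain decide the answer?

Kakade [12], building on Baxter and Bartlett [1], proved that the loss is at most

$$\kappa_2(S)\,\|r\|\,\frac{1-\gamma}{1-\gamma\rho}. \tag{1}$$

Here $r$ is the reward vector, $S$ is the eigenvector matrix of the optimal chain, and $\rho<1$ is the largest modulus of its nontrivial eigenvalues, which are assumed distinct. The constant $\kappa_2(S)\|r\|$ can be of order $\sqrt n$ for a symmetric chain on $n$ states, and it is unbounded in general.

Later work bounded the loss by $1-\gamma$ times a multiple of the mixing time [11], and then of the span of the optimal bias [20, 2]; see [21] for multichain models. Two classical estimates turn these into spectral bounds. The first is the largest relaxation time multiplied by $\log(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest stationary probability (see [13] for reversible chains and [15] for a nonreversible version). The second is Kemeny's constant $\sum_{k\ge2}(1-\lambda_k)^{-1}$ [18, 5]. The first charges the slowest mode logarithmically many times, and the second charges every mode once.

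We show that it is enough to charge logarithmically many modes, each of them once, and that no bound using the same information can do better by more than a constant factor. To our knowledge, this is new even as a mixing estimate for reversible chains. Our guarantee is also multiplicative. It therefore stays informative when rewards are sparse, where the span bound can exceed the entire optimal reward.

The proof constructs a polynomial in the transition matrix that has low degree and small coefficients and nearly annihilates the bias. Several ingredients are borrowed. Bounding functions of a transition matrix through the $\ell_1$ norm of their coefficients is the approach of Szehr, Reeb and Wolf [19]. The estimate of a Krylov residual by a product of singular values comes from the analysis of GMRES [14]. Products of averaging kernels go back to Ingham [9]. The use of singular values of $I-P$ as relaxation rates follows Chatterjee [3]; see also [6], where iterated time averages appear.

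## 2 The Decision Problem

Consider a Markov decision process (MDP) with states $1,\dots,n$, where $n\ge2$, finitely many actions, and rewards $R(i,u)\ge0$ depending on the state and the action. A stationary policy $\mu$ has a transition matrix $P(\mu)$ and a reward vector $r(\mu)$. For $\gamma\in(0,1)$ its discounted value is

$$J_\gamma(\mu)=\sum_{t\ge0}\gamma^tP(\mu)^tr(\mu).$$

Its *average reward* $\eta(\mu)$ is the minimum of $\pi'r(\mu)$ over the stationary distributions $\pi$ of $P(\mu)$. This is the long run reward from the worst starting state.

We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm and its operator norm, and we set $\kappa_2(S)=\|S\|\|S^{-1}\|$. Inequalities between vectors or matrices are entrywise.

Let $\mu^{\gamma*}$ be any policy that solves the discounted Bellman equations, so that $J_\gamma(\mu^{\gamma*})\ge J_\gamma(\mu)$ for all $\mu$. Each stationary distribution $\pi$ of a policy satisfies $\pi'r(\mu)=(1-\gamma)\pi'J_\gamma(\mu)$. As in [12], it follows that

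$$\eta(\mu^{\gamma*})\ge(1-\gamma)\min_iJ_\gamma(\mu,i)\qquad\text{for every }\mu. \tag{2}$$

Let $\mu^*$ maximize the average reward, and abbreviate $P=P(\mu^*)$, $r=r(\mu^*)$, $J_\gamma=J_\gamma(\mu^*)$ and $\eta=\eta(\mu^*)$. We take $\eta>0$, since otherwise there is nothing to lose.

**Assumption 1.** *The matrix $P$ has exactly one stationary distribution $\pi$.*

No assumption is made about the other policies. Our lower bounds on $J_\gamma$ will not use the optimality of $\mu^*$, so they hold for any policy satisfying Assumption 1.

Under this assumption the eigenvalue $\lambda_1=1$ is simple. List the other eigenvalues, with multiplicity, so that $|1-\lambda_2|\le\dots\le|1-\lambda_n|$, and define the *relaxation times*

$$\tau_k=\frac1{|1-\lambda_{k+1}|}\ge\frac12,\qquad k=1,\dots,n-1.$$

Put $A=I-P$. The *deviation matrix* $Z=(A+e\pi')^{-1}-e\pi'$ sends $e$ to $0$ and inverts $A$ on the invariant hyperplane $\{x:\pi'x=0\}$ (see [17, Appendix A]). Its nonzero eigenvalues have moduli $\tau_1,\dots,\tau_{n-1}$. The *bias* $h=Zr$ satisfies

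$$Ah=r-\eta e,\qquad N\eta e-\sum_{t<N}P^tr=P^Nh-h. \tag{3}$$

The span bound mentioned above is $\eta(\mu^{\gamma*})\ge\eta-(1-\gamma)\operatorname{sp}(h)$, where $\operatorname{sp}(h)=\max_ih(i)-\min_ih(i)$.

## 3 The Cost of Maximizing Discounted Reward

We will show that the optimal chain never falls more than a fixed number of steps behind its average reward. The first lemma converts such a statement into a discounted bound.

**Lemma 1.** *If $D\ge0$ and $\sum_{t<N}P^tr\ge(N-D)\eta e$ for all $N$, then*

$$(1-\gamma)J_\gamma\ge\max\{\gamma^D,\;1-(1-\gamma)D\}\,\eta e.$$

*Proof.* Rewards are nonnegative, so

$$(1-\gamma)J_\gamma=(1-\gamma)^2\sum_{N\ge1}\gamma^{N-1}\sum_{t<N}P^tr\ge F(D)\eta e,$$

where $F(D)=(1-\gamma)^2\sum_{N\ge1}\gamma^{N-1}(N-D)_+$. The function $F$ equals $\gamma^D$ at the nonnegative integers and is affine between them. Since $\gamma^D$ is convex in $D$, we have $F(D)\ge\gamma^D$. Dropping the positive part gives $F(D)\ge1-(1-\gamma)D$. □

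For a polynomial $q(z)=\sum_lq_lz^l$, let $\|q\|_1=\sum_l|q_l|$. The next lemma bounds the shortfall in equation 3 using any polynomial that nearly annihilates $h$. Its first term is proportional to $\eta$, however large the individual rewards are.

**Lemma 2.** *Let $q$ be a real polynomial of degree at most $T$ with $q(1)=1$. Then for all $N$,*

$$P^Nh-h\le\Big(\frac{1+\|q\|_1}2\,\eta T+2\|q(P)h\|_\infty\Big)e.$$

*Proof.* Fix a state $i$. Let $y_t=(P^th)(i)$ and $g_t=(P^tr)(i)\ge0$, so that $y_{t+1}-y_t=\eta-g_t$. Choose $0\le a\le b\le N$ to maximize $y_b-y_a$. It suffices to bound this difference. If $b-a\le T$, it is at most $\eta T$, which is enough because $\|q\|_1\ge1$.

Suppose $b-a>T$. Maximality gives $y_{a+T}\ge y_a$ and $y_b\ge y_{b-T}$, that is,

$$\sum_{j=0}^{T-1}g_{a+j}\le\eta T,\qquad\sum_{j=0}^{T-1}g_{b-T+j}\le\eta T. \tag{4}$$

Let $\delta=\|q(P)h\|_\infty$ and $\bar y_t=\sum_lq_ly_{t+l}=(P^tq(P)h)(i)$, so $|\bar y_t|\le\delta$. Define $Q_j=\sum_{l>j}q_l$ for $-1\le j\le T$. Summation by parts gives

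$$\bar y_a-y_a=\sum_{j=0}^{T-1}Q_j(\eta-g_{a+j}),\qquad y_b-\bar y_{b-T}=\sum_{j=0}^{T-1}(1-Q_j)(\eta-g_{b-T+j}).$$

Since $Q_{-1}=1$ and $Q_T=0$, we have $\max_jQ_j\ge1$ and $\min_jQ_j\le0$. Adding the two identities and using equation 4,

$$\begin{aligned}
y_b-y_a&\le2\delta+\eta T-\sum_{j=0}^{T-1}Q_jg_{a+j}+\sum_{j=0}^{T-1}(Q_j-1)g_{b-T+j}\\
&\le2\delta+\eta T\big(\max_jQ_j-\min_jQ_j\big).
\end{aligned}$$

The last bracket is the absolute value of a sum of consecutive coefficients of $q$. The positive coefficients sum to $(\|q\|_1+1)/2$ and the negative ones to $-(\|q\|_1-1)/2$, so the bracket is at most $(1+\|q\|_1)/2$. □

Our polynomial will contain the averaging kernels $B_N(z)=(1+z+\dots+z^{N-1})/N$.

**Lemma 3.** *If $|z|=1$, then $|B_N(z)|^2\big(1+\frac{N^2-1}{12}|1-z|^2\big)\le1$.*

*Proof.* By symmetry and continuity, we may take $z=\exp(2\mathrm ix)$ with $0<x\le\pi/2$. The claim becomes

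$$\sin^2(Nx)\Big(\csc^2x+\frac{N^2-1}3\Big)\le N^2.$$

If $Nx\ge\pi$, then $\sin x\ge2x/\pi\ge2/N$, and the bracket is less than $N^2$. If $Nx<\pi$, consider $\phi(x)=\csc^2x-x^{-2}=\frac13+\frac{x^2}{15}+\cdots$. This series has nonnegative coefficients and converges on $(0,\pi)$. Hence

$$N^2\csc^2(Nx)-\csc^2x=N^2\phi(Nx)-\phi(x)\ge(N^2-1)\phi(x)\ge\frac{N^2-1}3.\qquad\square$$

We use two standard facts from [8, Chapter 3]. First, the $k$th largest singular value of a submatrix is at most that of the whole matrix. Second, let a square matrix have eigenvalues $\zeta_k$ and singular values $s_k$, both in decreasing order of modulus. Weyl's inequality states that $\sum_{k\le j}f(|\zeta_k|)\le\sum_{k\le j}f(s_k)$ for each $j$, whenever $f$ is continuous and nondecreasing on $[0,\infty)$ and $f(\exp x)$ is convex.

Call a norm $\|\cdot\|_*$ on $\mathbb R^n$ *admissible* if it comes from an inner product and $\|x\|_\infty\le\|x\|_*$ for all $x$. The Euclidean norm is one example. Let $s_1\ge s_2\ge\cdots$ be the singular values of $Z$ with respect to that inner product, and put

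$$K_m=s_1+\dots+s_m.$$

**Theorem 1.** *Fix an admissible norm. Let $1\le m\le n-1$ be an integer such that $2^m\ge\|r\|_*/\eta$ or $m=n-1$. Then*

$$\sum_{t<N}P^tr\ge(N-20K_m)\,\eta e\qquad\text{for all }N, \tag{5}$$

*and for every $\gamma\in(0,1)$,*

$$\eta(\mu^{\gamma*})\ge\gamma^{20K_m}\,\eta(\mu^*).$$

*Proof.* By Lemma 1 and equation 2, it suffices to prove equation 5. We may assume $h\ne0$.

*Step 1: a polynomial in $Z$ that is small on $h$.* By Hessenberg reduction, there is an orthonormal basis $v_1=h/\|h\|_*,v_2,\dots,v_n$ in which the matrix $(z_{jk})$ of $Z$ satisfies $z_{jk}=0$ for $j>k+1$. Let $H$ be its leading $m\times m$ block, acting on the span of $v_1,\dots,v_m$. Let $\chi(x)=\prod_{k\le m}(x-\zeta_k)$ be the characteristic polynomial of $H$, which has real coefficients.

The Hessenberg form gives $Z^jv_1=H^jv_1$ for $j<m$ and $Z^mv_1=H^mv_1+\beta v_{m+1}$, where $\beta=\prod_{k\le m}z_{k+1,k}$. By the Cayley–Hamilton theorem, $\chi(Z)v_1=\beta v_{m+1}$. The number $\beta$ is the determinant of the triangular submatrix with rows $2,\dots,m+1$ and columns $1,\dots,m$. Therefore $|\beta|\le s_1\cdots s_m$, and

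$$\|\chi(Z)h\|_\infty\le\|\chi(Z)h\|_*\le s_1\cdots s_m\,\|h\|_*. \tag{6}$$

If $m=n-1$, then $\beta=0$. Otherwise $v_1,Zv_1,\dots,Z^{n-1}v_1$ would span $\mathbb R^n$, although they all satisfy $\pi'x=0$.

*Step 2: a polynomial in $P$ that is small on $h$.* Let

$$N_k=\lceil4s_k+\tfrac32\rceil,\qquad T_0=\sum_{k\le m}N_k,\qquad L=\lceil T_0/3\rceil,$$

and define

$$q(z)=B_L(z)\prod_{k\le m}\big(1-\zeta_k(1-z)\big)B_{N_k}(z).$$

This polynomial is real, $q(1)=1$, and its degree is at most $T=T_0+L-1\le4T_0/3$. On the hyperplane $\pi'x=0$ we have $I-\zeta_kA=A(Z-\zeta_kI)$. Also $B_N(P)A=(I-P^N)/N$. All these matrices commute, so

$$q(P)h=B_L(P)\Big(\prod_{k\le m}\frac{I-P^{N_k}}{N_k}\Big)\chi(Z)h.$$

Stochastic matrices do not increase $\|\cdot\|_\infty$. Equation 6 and $N_k\ge4s_k$ now give

$$\|q(P)h\|_\infty\le\|h\|_*\prod_{k\le m}\frac{2s_k}{N_k}\le2^{-m}s_1\|r\|_*, \tag{7}$$

and $q(P)h=0$ if $m=n-1$.

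*Step 3: the coefficients of $q$.* Let $|z|=1$ and $w=1-z$, so that $2\operatorname{Re}w=|w|^2$. The multiset of the $\zeta_k$ is invariant under conjugation. By the inequality of arithmetic and geometric means,

$$\begin{aligned}
\prod_{k\le m}|1-\zeta_kw|^2&=\prod_{k\le m}|1-\zeta_kw|\,|1-\bar\zeta_kw|\\
&\le\prod_{k\le m}\big(1+|\zeta_k|^2|w|^2-2\operatorname{Re}\zeta_k\operatorname{Re}w\big)\\
&\le\prod_{k\le m}\big(1+(|\zeta_k|^2+|\zeta_k|)|w|^2\big)\\
&\le\prod_{k\le m}\big(1+(s_k^2+s_k)|w|^2\big).
\end{aligned}$$

The last line uses Weyl's inequality for $H$ with $f(x)=\log(1+(x^2+x)|w|^2)$, and the fact that $H$ is a submatrix of $(z_{jk})$.

Since $(N_k^2-1)/12\ge s_k^2+s_k$, Lemma 3 shows that $|q|\le|B_L|$ on the unit circle. Parseval's identity gives $\sum_lq_l^2\le1/L$. By the Cauchy–Schwarz inequality,

$$\|q\|_1\le\sqrt{(T_0+L)/L}\le2.$$

*Step 4: conclusion.* Weyl's inequality for $Z$ gives $K_m\ge\tau_1+\dots+\tau_m\ge m/2$. Hence $T_0\le4K_m+\frac52m\le9K_m$, and $\frac12(1+\|q\|_1)T\le2T_0\le18K_m$. Lemma 2 and equations 3 and 7 yield

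$$N\eta e-\sum_{t<N}P^tr\le\big(18\eta K_m+2^{1-m}s_1\|r\|_*\big)e. \tag{8}$$

This holds for every $1\le m\le n-1$, and the second term may be omitted when $m=n-1$. If $2^m\ge\|r\|_*/\eta$, that term is at most $2\eta K_m$. This proves equation 5. □

Two choices of norm are of particular interest. The first uses the eigenvectors, as equation 1 does.

**Corollary 1.** *Suppose $P$ is diagonalizable with eigenvector matrix $S$, and let*

$$m=\min\Big\{n-1,\ \Big\lceil\log_2\frac{\kappa_2(S)\|r\|}{\eta}\Big\rceil\Big\}.$$

*Then*

$$\eta(\mu^{\gamma*})\ge\gamma^{20(\tau_1+\dots+\tau_m)}\eta(\mu^*)\ge\Big(1-20(1-\gamma)\sum_{k\le m}\tau_k\Big)\eta(\mu^*).$$

*Proof.* The spectral projection $e\pi'$ has norm at most $\kappa_2(S)$. Thus $\kappa_2(S)\|r\|\ge\sqrt n\,\eta$ and $m\ge1$.

The eigenspaces of $P$ are orthogonal for the Hermitian inner product $\langle x,y\rangle_S=\|S\|^2(S^{-1}y)^*(S^{-1}x)$. Conjugation permutes the eigenspaces, so they are also orthogonal for

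$$\langle x,y\rangle_*=\tfrac12\Big(\langle x,y\rangle_S+\overline{\langle\bar x,\bar y\rangle_S}\Big).$$

This inner product is real on $\mathbb R^n$, where it gives the norm $\|x\|_*=\|S\|\|S^{-1}x\|\ge\|x\|$. So the norm is admissible, and $\|r\|_*\le\kappa_2(S)\|r\|$. Since $Z$ acts as a scalar on each eigenspace, it is normal for this inner product, and $s_k=\tau_k$. Apply Theorem 1 and Bernoulli's inequality. □

To compare this with equation 1, note that the loss is at most $\eta$, that $\tau_k\le1/(1-\rho)$, and that $\min\{1,\frac{1-\gamma}{1-\rho}\}\le2\frac{1-\gamma}{1-\gamma\rho}$. Even after discarding all information about the eigenvalues except $\rho$, we obtain

$$\eta(\mu^*)-\eta(\mu^{\gamma*})\le40\,\eta\Big\lceil\log_2\frac{\kappa_2(S)\|r\|}\eta\Big\rceil\frac{1-\gamma}{1-\gamma\rho}.$$

Up to an absolute factor, Kakade's constant in units of $\eta$ has been replaced by its logarithm.

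The second choice of norm needs no eigenvectors, and its exponent does not depend on the rewards.

**Corollary 2.** *Suppose $P$ is irreducible. Let $\sigma_1\le\dots\le\sigma_{n-1}$ be the nonzero singular values of $I-P$ on $L^2(\pi)$, and let*

$$K=\sum_{k\le m}\frac1{\sigma_k},\qquad m=\min\{n-1,\lceil\log_2(1/\pi_{\min})\rceil\}.$$

*Then $\eta(\mu^{\gamma*})\ge\gamma^{20K}\eta(\mu^*)$. Moreover, for all states $i,j$ and all $N\ge1$,*

$$\frac1N\sum_{t<N}[P^t]_{ij}\ge\Big(1-\frac{20K}N\Big)\pi(j). \tag{9}$$

*If $P$ is reversible, then $1/\sigma_k=\tau_k$.*

*Proof.* The norm given by $\|x\|_*^2=\sum_i\pi(i)x(i)^2/\pi_{\min}$ is admissible. It makes $e$ orthogonal to the hyperplane $\pi'x=0$, so $s_k=1/\sigma_k$. Every $r\ge0$ satisfies $\|r\|_\infty\le\eta/\pi_{\min}$, and hence

$$\|r\|_*^2\le\eta\|r\|_\infty/\pi_{\min}\le(\eta/\pi_{\min})^2.$$

Theorem 1 therefore applies. Equation 9 is equation 5 with $r$ the indicator of $j$. A reversible $P$ is self-adjoint on $L^2(\pi)$, which gives the last statement. □

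For reversible chains, $K$ is at most $\tau_1\lceil\log_2(1/\pi_{\min})\rceil$ and at most Kemeny's constant, and it can be of smaller order than both. For example, suppose $\pi$ is uniform and $\tau_k$ is of order $n/k$, as on the two-dimensional torus. Both classical estimates are then of order $n\log n$, while $K$ is of order $n\log\log n$. Averaged and ordinary mixing times agree up to absolute constants for lazy reversible chains [16], so equation 9 also shows that every such chain mixes in time $O(K)$.

The multiplicative form can be much stronger than the span bound. Equation 3 implies $\operatorname{sp}(h)\ge\operatorname{sp}(r)/2$, so the span bound gives nothing until $\frac1{1-\gamma}>\operatorname{sp}(r)/(2\eta)$. If the optimal chain is a random walk on a regular expander with a single rewarding state, this requires a horizon of order $n$. Corollary 2 guarantees 99 percent of the optimal reward at a horizon of order $\log n$. On other instances the span is the better quantity, and Lemma 1 can always be used with $D=\min\{20K_m,\operatorname{sp}(h)/\eta\}$.

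## 4 Bounds from the Eigenvalues Alone

When nothing is known about the eigenvectors, every mode has to be charged, and the constant can then be found exactly. Define

$$\Phi_\gamma=\prod_{k=2}^n\frac{\gamma(1-\lambda_k)}{1-\gamma\lambda_k}.$$

This number is positive, since nonreal eigenvalues come in conjugate pairs. For reversible chains with nonnegative eigenvalues, equation 10 below follows from a theorem of Jerison [10, Theorem 1.4], which rests on work of Diaconis, Fill and Miclo. That paper also identifies the pure birth chain as extremal. We remove both restrictions on the chain.

We use the matrix forest theorem [4]. Give each arc $i\to j$ with $i\ne j$ the weight $P_{ij}$, and consider spanning forests whose trees are directed toward their roots. The theorem states that

$$[\operatorname{adj}(xI+A)]_{ij}=\sum_Fw(F)\,x^{c(F)-1}.$$

The sum is over forests in which $i$ lies in a tree rooted at $j$. Here $w(F)$ is the product of the arc weights and $c(F)$ is the number of trees.

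**Theorem 2.** *Under Assumption 1,*

$$(1-\gamma)(I-\gamma P)^{-1}\ge\Phi_\gamma\,e\pi', \tag{10}$$

*with equality in entry $(1,n)$ if $P_{ij}=0$ whenever $j>i+1$. Consequently, with $\rho=\max_{k\ge2}|\lambda_k|$,*

$$\eta(\mu^{\gamma*})\ge\Phi_\gamma\,\eta(\mu^*)\ge\Big(\frac{\gamma(1-\rho)}{1-\gamma\rho}\Big)^{n-1}\eta(\mu^*).$$

*Proof.* For $x>0$,

$$x(xI+A)^{-1}=\frac{\operatorname{adj}(xI+A)}{\prod_{k\ge2}(x+1-\lambda_k)}.$$

The left side tends to $e\pi'$ as $x\to0$, so $\operatorname{adj}(A)=e\pi'\prod_{k\ge2}(1-\lambda_k)$. The forest expansion has nonnegative coefficients, so $\operatorname{adj}(xI+A)\ge\operatorname{adj}(A)$. Setting $x=(1-\gamma)/\gamma$ gives equation 10.

If $P_{ij}=0$ for $j>i+1$, every path of positive weight from $1$ to $n$ visits all the states. Only forests with one tree then contribute to entry $(1,n)$, which gives equality.

Multiplying equation 10 by $r\ge0$ and using equation 2 gives the first bound on $\eta(\mu^{\gamma*})$. The second is trivial if $\rho=1$. Otherwise it follows from

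$$\Big|\frac{1-\gamma\lambda_k}{1-\lambda_k}\Big|=\Big|\gamma+\frac{1-\gamma}{1-\lambda_k}\Big|\le\frac{1-\gamma\rho}{1-\rho}.\qquad\square$$

## 5 Optimality of the Bounds

Our examples add one action to a Markov chain.

**Lemma 4.** *Let $P$ satisfy Assumption 1, let $r\ge0$, and let $i$ be a state with $v=(1-\gamma)J_\gamma(i)\le\eta$. Form an MDP by adding at $i$ an action that stays at $i$ and pays $v$. Then the original chain maximizes the average reward, while the policy that stays solves the Bellman equations and has average reward at most $v$. If $P$ is irreducible, every policy has a unique stationary distribution.*

*Proof.* Since $v+\gamma J_\gamma(i)=J_\gamma(i)$, the vector $J_\gamma$ solves the Bellman equations and both actions attain the maximum. The point mass at $i$ is stationary for the policy that stays, and its reward is $v$.

Since $v\le\eta$, every policy satisfies $r(\mu)+P(\mu)h\le\eta e+h$. Multiplying by a stationary distribution gives $\eta(\mu)\le\eta$. Finally, if $P$ is irreducible, then $i$ can be reached from every state under every policy. □

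The bound $\Phi_\gamma\eta$ of Theorem 2 is attained for every choice of $\lambda_2,\dots,\lambda_n\in[0,1)$. Take $P_{kk}=\lambda_{k+1}$ and $P_{k,k+1}=1-\lambda_{k+1}$ for $k<n$, make state $n$ absorbing, and let $r$ be its indicator. Then $\eta=1$, and Lemma 4 applies at state $1$ with $v=\Phi_\gamma$. Equal eigenvalues give equality in the bound involving $\rho$. If state $n$ returns to state $1$ with a small probability, all policies have a unique stationary distribution, and $\eta(\mu^{\gamma*})=\Phi_\gamma\eta$ still holds for the perturbed spectrum.

We now show that Theorem 1 charges the right number of modes. Fix $n\ge2$, $\kappa\ge1$, $\gamma\in(0,1)$ and numbers $\bar\tau_1\ge\dots\ge\bar\tau_{n-1}\ge5$. Consider the MDPs with $n$ states and rewards in $[0,1]$ whose optimal chain satisfies Assumption 1, is diagonalizable with $\kappa_2(S)\le\kappa$, and has $\tau_k\le\bar\tau_k$ for all $k$. Let $W$ be the supremum of $\eta(\mu^*)-\eta(\mu^{\gamma*})$ over these MDPs and their policies $\mu^{\gamma*}$.

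**Theorem 3.** *Let $m=\min\{n-1,\lceil\log_2(\kappa\sqrt n)\rceil\}$ and*

$$E=\min\Big\{1,\ (1-\gamma)\sum_{k\le m}\bar\tau_k\Big\}.$$

*Then $E/92\le W\le20E$. The lower bound holds even if the optimal chain must be reversible and every policy must have a unique stationary distribution.*

*Proof.* For the upper bound, use the norm from Corollary 1, for which $\|r\|_*\le\kappa\sqrt n$. Since $\eta\le1$, the right side of equation 8 is at most $20K_me$. Lemma 1 with $D=20K_m/\eta$ bounds the loss by $20(1-\gamma)\sum_{k\le m}\bar\tau_k$. The loss is also at most $1$.

For the lower bound, partition the states into nonempty levels $0,\dots,d$, where $d\ge1$. Give level $j$ a size $n_j$ and a probability $p_j>0$, and put $b_j=p_{j-1}/p_j$. We will choose these so that either all $b_j\le1/4$, or $d=1$ and $b_1\le1$. In both cases $p_d\ge1/2$.

*The chain on levels.* Let $\alpha_j=4/\bar\tau_j\le4/5$. Define a birth and death chain $G$ by $G_{j-1,j}=\alpha_j$ and $G_{j,j-1}=\alpha_jb_j$ for $1\le j\le d$. These entries sum to at most $1$ in each row, and the remaining mass goes on the diagonal. The chain is reversible with respect to $p$, and

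$$\operatorname{diag}(p)^{1/2}(I-G)\operatorname{diag}(p)^{-1/2}=C'\Lambda C.$$

Here $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$, and row $j$ of the $d\times(d+1)$ matrix $C$ has $1$ in column $j-1$, has $-\sqrt{b_j}$ in column $j$, and is zero elsewhere.

In either case for the $b_j$, we have $\frac12\|x\|\le\|C'x\|\le\frac32\|x\|$ for all $x$. The nonzero eigenvalues $w_1\le\dots\le w_d$ of $I-G$ are those of $\Lambda^{1/2}CC'\Lambda^{1/2}$, whose quadratic form lies between those of $\Lambda/4$ and $9\Lambda/4$. The minimax principle gives

$$\bar\tau_k/9\le1/w_k\le\bar\tau_k,\qquad k=1,\dots,d. \tag{11}$$

*The chain on states.* For $x$ in level $j$ and $y$ in level $l$, set $P_{xy}=G_{jl}/n_l$. This chain is irreducible and reversible with respect to $\pi(x)=p_j/n_j$. Its eigenvalues are those of $G$ together with zeros, so equation 11 gives $\tau_k\le\bar\tau_k$ for all $k$. It has an eigenvector matrix $S=\operatorname{diag}(\pi)^{-1/2}O$ with $O$ orthogonal, and then $\kappa_2(S)=\sqrt{\pi_{\max}/\pi_{\min}}$.

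Let $r$ be the indicator of level $d$, so that $\eta=p_d$. Put $\xi=\frac{1-\gamma}9\sum_{k\le d}\bar\tau_k$. At a state of level $0$, the equality case of Theorem 2 for $G$ gives

$$v=p_d\prod_{k\le d}\Big(1+\frac{1-\gamma}{\gamma w_k}\Big)^{-1}\le\frac{p_d}{1+\xi}.$$

Lemma 4 now produces an MDP with loss at least $\xi/(2(1+\xi))$.

*The number of levels.* Each of the following choices meets the conditions on the $b_j$ and has $\kappa_2(S)\le\kappa$, provided its value of $d$ is at least $1$.

1. Take $d=1$, sizes $1$ and $n-1$, and $\pi$ uniform.
2. Take $d=\lfloor\log_4(3n/4)\rfloor$, $n_j=4^j$ for $j<d$, and $\pi$ uniform. The last level then has at least $4^d$ states.
3. Take $d=\min\{n-1,\lfloor\log_2\kappa\rfloor\}$, $n_j=1$ for $j<d$, and $\pi(x)$ proportional to $4^j$ for $x$ in level $j$. Then $\kappa_2(S)=2^d$.

Use the choice with the largest $d$. If $d=n-1$, then $m\le d$. Otherwise $\log_2\kappa<d+1$ and $\log_2\sqrt n<d+2$, so $m\le2d+3\le5d$. Since the $\bar\tau_k$ are nonincreasing, $\xi\ge E/45$ in both cases. As $E\le1$, the loss is at least $E/92$. □

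The case $\kappa=1$ shows that the slowest $\log n$ modes, up to a constant factor, must be charged even when the optimal transition matrix is symmetric.

## 6 Policy Gradient Methods

Let the policies be smoothly parameterized by $\theta$, and suppose each has a unique stationary distribution $\pi(\theta)$. Kakade [12] showed that the discounted gradient of Baxter and Bartlett [1] at a point $\hat\theta$ is proportional to the gradient of $\theta\mapsto\pi(\hat\theta)'J_\gamma(\theta)$ at that point. He then applied equation 1 when $\hat\theta$ is a local maximum of this function, comparing it with the points in its basin of attraction $\Omega$. Our bounds apply in the same situation.

**Theorem 4.** *Suppose $\pi(\hat\theta)'J_\gamma(\hat\theta)\ge\pi(\hat\theta)'J_\gamma(\theta)$ for all $\theta\in\Omega$. Let $\theta^*\in\Omega$ have positive average reward, and define $K_m$ and $\Phi_\gamma$ from its chain as in Theorems 1 and 2. Then*

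$$\eta(\hat\theta)\ge\max\{\gamma^{20K_m},\Phi_\gamma\}\,\eta(\theta^*).$$

*Proof.* We have

$$\eta(\hat\theta)=(1-\gamma)\pi(\hat\theta)'J_\gamma(\hat\theta)\ge(1-\gamma)\min_iJ_\gamma(\theta^*,i).$$

Now apply equation 5 with Lemma 1, and equation 10, to the chain of $\theta^*$. □

As in [12], this describes the quality of such a point. It does not assert that gradient ascent converges to one.

## 7 Discussion

A chain that pays nothing for $D$ steps and then pays $\eta$ forever has normalized discounted value $\gamma^D\eta$. Theorem 1 says that discounting costs no more than such a delay, with $D=20K_m$. A horizon $\frac1{1-\gamma}\ge20K_m/\varepsilon$ therefore secures a fraction $1-\varepsilon$ of the optimal average reward.

The examples in Theorem 3 indicate where the logarithm comes from. Their relaxation times add up because the chain passes through the levels in order, and each level multiplies the stationary mass by a constant. The available range of stationary mass then limits the number of levels.

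Our optimality statement concerns the worst case for given spectral information, and its examples use rewards that depend on the action. For a particular chain, the exact bias or geometric information such as the spectral profile [7] can give a smaller bound. We have not optimized the constants $20$ and $1/92$, and equation 1 can be numerically better when $\kappa_2(S)\|r\|/\eta$ is small. The best constant in Theorem 1 remains to be found, as does the exact worst case for a prescribed spectrum with negative or nonreal eigenvalues.

## References

1. J. Baxter and P. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15, 2001.
2. V. Boone. When do discounted-optimal policies also optimize the gain? arXiv:2304.08048, 2023.
3. S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.
4. P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra and its Applications*, 356, 2002.
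5. J. G. Dai and M. Gluzman. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.
6. A. Eberle and F. Lörler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.
7. S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electronic Journal of Probability*, 11, 2006.
8. R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.
9. A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9, 1934.
10. D. Jerison. General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv:1310.8021, 2013.
11. Y. Jin and A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. *International Conference on Machine Learning*, 2021.
12. S. Kakade. Optimizing average reward using discounted rewards. *Conference on Computational Learning Theory*, 2001.
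13. D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.
14. I. Moret. A note on the superlinear convergence of GMRES. *SIAM Journal on Numerical Analysis*, 34:513–516, 1997.
15. D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015.
16. Y. Peres and P. Sousi. Mixing times are hitting times of large sets. *Journal of Theoretical Probability*, 28, 2015.
17. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
18. E. Seneta. Sensitivity of finite Markov chains under perturbation. *Statistics and Probability Letters*, 17, 1993.
19. O. Szehr, D. Reeb, and M. M. Wolf. Spectral convergence bounds for classical and quantum Markov processes. *Communications in Mathematical Physics*, 333, 2015.
20. J. Wang, M. Wang, and L. F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.
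21. M. Zurek and Y. Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910, 2025.
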